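\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}

\title{Generalized Krum: Short Proofs of the Error Bound\\
and of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

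\begin{document}
\maketitle

\begin{abstract}
Distributed SGD can be protected from Byzantine workers by aggregating gradients
with Krum. The main guarantee in the MixTailor paper \citep{MixTailor} concerns
an $\ell_p$ version of this rule under heterogeneous data. It has two parts: a
bound on the bias and moments of the aggregate, and almost sure convergence of
the gradients to zero. We derive the first part at full strength, with smaller
constants, from a single deterministic inequality. The second part is false as
printed, even with iid data and no attacker. Its hypotheses do imply that the
iterates are bounded and that the gradient norm reaches the level of the
aggregation error. Its conclusion follows once a descent condition is added. We
prove both statements by applying one inequality to three test functions, without
higher moments, third derivatives, or crossing times.
\end{abstract}

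\section{Introduction}

When training is spread over many machines, the server cannot assume that every
message it receives is a gradient. One Byzantine worker is enough to move an
average anywhere. Krum \citep{Krum} therefore returns the message that lies
closest to its nearest neighbors. MixTailor \citep{MixTailor} draws a rule at
random from a pool, which includes versions of Krum in different $\ell_p$ norms.

All three theorems of \citet{MixTailor} are about this generalized Krum. We call
them MT1, MT2, and MT3, following the original numbering. MT2 bounds the bias and
moments of the aggregate for non-iid data. MT1 claims a smaller constant for iid
data. MT3 builds on MT2 and claims that $\nabla F(\w_t)\to0$ almost surely for a
nonconvex loss $F$.

In this paper, we give a short and self-contained treatment of MT2 and MT3. We
prove MT2 in full. We do not prove MT3 as printed, because it is false: its
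alignment hypotheses apply only outside a ball, and inside the ball the bias of
Krum can move the limit. We prove a corrected statement instead.

\subsection{Summary of contributions}
\begin{itemize}[leftmargin=*,itemsep=0ex]
\item Both assertions of MT2 follow from one inequality, used with two choices of
center (Theorem~\ref{thm:error}). The resulting bound controls the mean squared
error, and its heterogeneity term is smaller by a factor of order $n$.
\item Under the hypotheses of MT3, we prove boundedness and approximate
stationarity. Under one further hypothesis, we prove its conclusion
(Theorem~\ref{thm:conv}). The only probabilistic limit theorem needed is the
convergence of nonnegative supermartingales.
\item We give counterexamples to MT3 and to the constant in MT1
(Section~\ref{sec:counter}).
\end{itemize}

\subsection{Related work}

\paragraph{Error bounds for Krum.}
\citet{Krum} and \citet{MixTailor} treat honest and Byzantine winners separately,
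split each score by the type of neighbor, and bound moments by a multinomial
expansion. \citet{Bucketing} observed that the original analysis of Krum overlooks
the dependence of the selection on the samples. The shortest arguments we know
under variance assumptions are those of \citet[Proposition~3]{Mixing} and
\citet{MultiKrum}, for a Euclidean variant with one more neighbor. They average
the scores of all honest workers, apply a mean--variance identity, and sum a
squared triangle inequality over the honest neighbors of the winner. We take this
last step from them. We combine it with a comparison to a single honest worker,
which appears in \citet{Krum} and, for uniformly bounded errors, in \citet{Lean}.
Keeping the center arbitrary then removes the averaging, the identity, and the
passage from the empirical mean to $\nabla F$. This is a modest saving over those
papers; the larger one is in the convergence proof.

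\paragraph{Almost sure convergence.}
For the stochastic part of MT3, \citet{MixTailor} refer to the method of
\citet{Bottou}, which is written out for Krum in \citet[Proposition~2]{Krum}. It
confines the iterates with a quartic potential, requiring moments up to order
four. It then makes further quasi-martingale arguments for $F$ and for
$\|\nabla F\|^2$, the latter requiring third derivatives. Other proofs assume a
Lipschitz gradient and control the accumulated noise between times at which the
gradient norm crosses two levels \citep{BT,Orabona,LiMilzarek}. We keep Bottou's
three stages, but replace the quartic by a squared distance and $\|\nabla F\|^2$ by
a bump function. All three stages then become instances of the same estimate.

The tools are classical. We use the lemma of \citet{RS}, and our descent condition
is a pseudogradient condition in the sense of \citet{PT}. Squared distances are
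standard Lyapunov functions \citep[e.g.,][]{Mai}. Testing the recursion against
smooth functions also underlies the approach of \citet{Closed}. Error floors for
biased SGD are studied by \citet{Biased}.

\paragraph{Failures of robust aggregation.}
\citet{History} showed that skewed noise can keep Krum from reaching the optimum
even without attackers. Our first counterexample fits their mechanism to the
hypotheses of MT3. The other two use known attack ideas: hiding within the spread
of honest gradients, and sending identical Byzantine messages
\citep{Little,Empires}.

\medskip
\noindent{\it\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean,
$[n]=\{1,\dots,n\}$, and $a_\pm=\max\{\pm a,0\}$. We write $\E_t$ for expectation
given the history before the samples of iteration $t$ are drawn.}

\section{Gradient aggregation and informed adversary}\label{sec:setting}

A server minimizes $F:\R^d\to\R$ with the help of $n$ workers, of which $f$ are
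Byzantine. Throughout, $n>2f+2$, $p\ge1$, and
\[
h=n-f,\qquad k=n-f-2,\qquad m=n-2f-2\ge1,\qquad D=d^{|p-2|/p}.
\]
Let $\Gc$ be the set of the $h$ honest workers. At a model $\w$, worker $i$ sends a
message $X_i\in\R^d$. The honest messages $X_i=V_i(\w)$ are independent, with means
$\g_i(\w)$. The Byzantine messages are arbitrary and may depend on the honest ones
and on the past. The set $\Gc$ may change between iterations, but is fixed before
each round of sampling.

\subsection{Generalized Krum}
Let $\Nc(i)$ consist of the $k$ other workers whose messages are nearest to $X_i$
in $\ell_p$. The rule returns $U=X_{i^*}$, where $i^*$ minimizes the score
\[
s(i)=\sum_{j\in\Nc(i)}\|X_i-X_j\|_p^2 .
\]
Ties are broken in any measurable way. From a fixed $\w_0$, and with deterministic
learning rates $\eta_t>0$, the server iterates
\begin{equation}\label{eq:sgd}
\w_{t+1}=\w_t-\eta_tU_t,\qquad\text{and we set}\quad \ub_t=\E_t[U_t].
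\end{equation}

\subsection{Non-iid setting}
The next two assumptions are those of \citet{MixTailor}. Here $G(\w,\z)$ is the
stochastic gradient of a uniformly chosen honest worker, and
$\E[G(\w,\z)]=\nabla F(\w)$. During training, independence and the assumptions are
understood conditionally on the past.

\begin{assumption}\label{as:var}
For every $\w$, we have $\E\|V_i(\w)-\g_i(\w)\|^2\le\sigma^2$ for $i\in\Gc$, and
$\sum_{i\in\Gc}\|\g_i(\w)-\nabla F(\w)\|^2\le h\Delta^2$.
\end{assumption}

\begin{assumption}\label{as:mom}
There are constants $K_{r,i}$ with
$\E\|V_i(\w)\|^r\le K_{r,i}\E\|G(\w,\z)\|^r$ for $i\in\Gc$ and $r=2,3,4$.
\end{assumption}

The bound on $\|\E[U]-\nabla F\|^2$ in MT2 is $\widetilde C=C_1+C_2\Lambda$, where
\[
\Lambda=\frac{D(k+f)}{m},\qquad
C_1=6\sigma^2+2\Big(h+3+\frac{2h}{m}\Big)\Delta^2,\qquad
C_2=4\sigma^2+8h\Delta^2 .
\]

\section{Theoretical guarantees}\label{sec:theory}

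We bound the error of one aggregation step and then turn to the whole trajectory.
The appendix contains all proofs.

\subsection{Bias and moments}

\begin{theorem}[MT2, strengthened]\label{thm:error}
Under Assumption~\ref{as:var}, for every $\w$ and every attack,
\[
\|\E[U]-\nabla F(\w)\|^2\le\E\|U-\nabla F(\w)\|^2\le
\Gamma:=\frac{(4Dk+2h)\sigma^2+(8D+2)h\Delta^2}{m}\le\widetilde C .
\]
Under Assumption~\ref{as:mom}, for $r=2,3,4$,
\[
\E\|U\|^r\le\Big(\frac{8Dk+2h}{m}\Big)^{r/2}
\Big(\sum_{i\in\Gc}K_{r,i}\Big)\,\E\|G(\w,\z)\|^r .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:error}.\end{proof}

\begin{remark}
The coefficient of $\Delta^2$ is at most $10Dh/m$ in $\Gamma$, and at least
$8D(n-2)h/m$ in $\widetilde C$. For iid data, $\Gamma\le(6+4\Lambda)\sigma^2$. Since
$\Lambda\ge1$, this is at most $5/2$ times the bound $2\sigma^2(1+\Lambda)$ claimed
in MT1. Proposition~\ref{prop:mt1} shows that some loss is unavoidable.
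\end{remark}

\subsection{Almost sure convergence}

\begin{assumption}\label{as:smooth}
$F$ is nonnegative and twice continuously differentiable,
$\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.
\end{assumption}

The following statement applies to any aggregation rule, deterministic or mixed.

\begin{proposition}\label{prop:sa}
Let Assumption~\ref{as:smooth} hold, and let $\w_t$ follow \eqref{eq:sgd} with
arbitrary random updates $U_t$. Let $A,R>0$, let $\psi:\R^d\to\R$ be continuous,
and let $\epsilon_t\ge0$ be numbers with $\sum_t\eta_t\epsilon_t<\infty$. Suppose
that, almost surely and for all $t$,
\begin{enumerate}[label=\upshape(\roman*),itemsep=0ex]
\item $\E_t\|U_t\|^2\le A(1+\|\w_t\|^2)$;
\item $\w_t^\top\ub_t\ge0$ whenever $\|\w_t\|^2\ge R$;
\item $\nabla F(\w_t)^\top\ub_t\ge\psi(\w_t)-\epsilon_t$.
\end{enumerate}
Then, almost surely, $(\w_t)$ is bounded, and either $\psi(\w_t)<0$ infinitely often
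or $\psi$ vanishes at every cluster point of $(\w_t)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sa}.\end{proof}

\begin{assumption}\label{as:horizon}
We have $\|\nabla F(\w)\|^2\le A_0(1+\|\w\|^2)$ for a constant $A_0$. Moreover,
there are $\beta,R>0$ and $0\le\theta<\pi/2-\sup\alpha$ such that
\[
\inf\|\E[U(\w)]\|^2+\inf\|\nabla F(\w)\|^2-\widetilde C\ge\beta,\qquad
\inf\frac{\w^\top\nabla F(\w)}{\|\w\|\,\|\nabla F(\w)\|}\ge\cos\theta,
\]
where $\alpha=\arccos\big(\beta/(2\|\E[U(\w)]\|\,\|\nabla F(\w)\|)\big)$. The infima
and the supremum are over $\|\w\|^2\ge R$, and also over times and histories if the
law of $U(\w)$ depends on them.
\end{assumption}

The hypotheses of MT3 are the non-iid setting, Assumptions~\ref{as:smooth}
and~\ref{as:horizon}, and two conditions that we do not need:
\begin{equation}\label{eq:extra}
F\in C^3,\qquad \E\|G(\w,\z)\|^r\le C_{0,r}+C_{1,r}\|\w\|^r\quad(r=2,3,4).
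\end{equation}
The growth bound on $\nabla F$ is not listed separately in MT3, since it follows
from the case $r=2$ of \eqref{eq:extra} by Jensen's inequality.

\begin{theorem}[MT3, corrected]\label{thm:conv}
Run \eqref{eq:sgd} with generalized Krum under Assumptions~\ref{as:var},
\ref{as:smooth}, and~\ref{as:horizon}.
\begin{enumerate}[label=\upshape(\alph*),itemsep=0ex]
\item Almost surely, $(\w_t)$ is bounded and
$\liminf_t\|\nabla F(\w_t)\|^2\le\Gamma$.
\item Suppose also that condition {\upshape(iii)} holds, with
$\sum_t\eta_t\epsilon_t<\infty$, for a continuous $\psi\ge0$ that is positive
wherever $\nabla F\ne0$. Then $\nabla F(\w_t)\to0$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{remark}\label{rem:cases}
Each of the following implies the additional hypothesis in (b).
\begin{enumerate}[leftmargin=*,itemsep=0ex]
\item $\ub_t=\ub(\w_t)$ for a continuous field $\ub$ with $\nabla F^\top\ub>0$
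wherever $\nabla F\ne0$. This is the inequality in the resilience definition of
\citet[Definition~1]{MixTailor}, imposed at every point where it can hold. Take
$\psi=\nabla F^\top\ub$ and $\epsilon_t=0$.
\item $\|\ub_t-\nabla F(\w_t)\|\le\rho\|\nabla F(\w_t)\|$ for a fixed $\rho<1$. This
is the global condition used by \citet{Krum}; MT3 has no counterpart to it. Take
$\psi=(1-\rho)\|\nabla F\|^2$ and $\epsilon_t=0$.
\item The data are iid, and at iteration $t$ each honest worker averages $N_t$
independent gradients, where $\sum_t\eta_t/N_t<\infty$. Theorem~\ref{thm:error}
then bounds the error of that step by $\Gamma/N_t$. By \eqref{eq:polar} below, we
may take $\psi=\|\nabla F\|^2/2$ and $\epsilon_t=\Gamma/(2N_t)$.
\end{enumerate}
\end{remark}

\begin{remark}
The key inequality \eqref{eq:key} holds for every realization. Both theorems
therefore remain valid when $p$ is drawn from a finite pool at each iteration, with
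$D$ replaced by its maximum over the pool.
\end{remark}

\section{Counterexamples}\label{sec:counter}

All examples have $d=1$, so they apply to every $p$. The first shows that MT3 needs
an additional hypothesis. The second shows that adding the resilience inequality
alone, without the continuity in Remark~\ref{rem:cases}, is not enough.

\begin{proposition}\label{prop:mt3}
Let $F(w)=\sqrt{1+w^2}$. There are two instances satisfying
Assumptions~\ref{as:var}--\ref{as:horizon} and \eqref{eq:extra}, and hence all
hypotheses of MT3, with the following properties.
\begin{enumerate}[label=\upshape(\alph*),itemsep=0ex]
\item The data are iid, $n=3$, $f=0$, and $F'(w_t)\to-0.02$ almost surely, for every
starting point and every admissible learning rate schedule.
\item We have $n=5$, $f=1$, and $\E[U(w)]F'(w)>0$ whenever $F'(w)\ne0$, but
$F'(w_t)>0.01$ for all $t$.
\end{enumerate}
\end{proposition}
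\begin{proof}See Appendix~\ref{app:mt3}.\end{proof}

\begin{proposition}\label{prop:mt1}
There is an iid instance with $n>2f+2$ in which
$\|\E[U]-\nabla F\|^2>2\sigma^2(1+\Lambda)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:mt1}.\end{proof}

\section{Conclusions and future work}

The bias and moment bounds for generalized Krum come from one comparison of scores,
and its long-run behavior comes from one descent inequality. Conditions outside a
ball keep the iterates bounded, but exact stationarity also requires control of the
bias inside the ball. We have not determined the best constant in
Theorem~\ref{thm:error}, or its best dependence on $d$ when $p\neq2$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}

Let $|\x|=\|\x\|_p$ if $p\le2$, and $|\x|=d^{1/2-1/p}\|\x\|_p$ otherwise. The usual
comparison of $\ell_p$ norms gives $\|\x\|^2\le|\x|^2\le D\|\x\|^2$. Rescaling the
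norm does not change the rule, so we compute scores with $|\cdot|$.

By Assumption~\ref{as:var}, some $i\in\Gc$ has $\|\g_i-\nabla F\|\le\Delta$. Fix this
$i$ and any set $\Jc$ of $k$ other honest workers. Neither choice depends on the
samples. Since $i^*$ has the least score and $\Nc(i)$ consists of nearest neighbors,
\[
s(i^*)\le s(i)\le D\sum_{j\in\Jc}\|V_i-V_j\|^2 .
\]
The set $\Nc(i^*)$ contains a set $\Ic$ of $k-f=m$ honest workers. For any center
$\cb\in\R^d$, sum $\|U-\cb\|^2\le2\|U-V_j\|^2+2\|V_j-\cb\|^2$ over $j\in\Ic$. As
$\sum_{j\in\Ic}\|U-V_j\|^2\le s(i^*)$, we obtain
\begin{equation}\label{eq:key}
m\|U-\cb\|^2\le2D\sum_{j\in\Jc}\|V_i-V_j\|^2+2\sum_{j\in\Gc}\|V_j-\cb\|^2 .
\end{equation}

\paragraph{Center $\cb=\nabla F$.}
For $j\in\Jc$, independence gives
\[
\E\|V_i-V_j\|^2\le2\sigma^2+\|\g_i-\g_j\|^2
\le2\sigma^2+2\Delta^2+2\|\g_j-\nabla F\|^2 .
\]
The two sums in \eqref{eq:key} thus have expectations at most
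$2k\sigma^2+4h\Delta^2$ and $h(\sigma^2+\Delta^2)$. Hence
$\E\|U-\nabla F\|^2\le\Gamma$, and Jensen's inequality bounds the bias. Finally,
$\Gamma\le\widetilde C$ by comparing coefficients. Indeed,
$2h=2m+2f+4\le6m+4Df$, so
\[
\frac{4Dk+2h}{m}\le6+4\Lambda,\qquad\text{and also}\qquad
\frac{(8D+2)h}{m}\le8h\Lambda+\frac{4h}{m}.
\]

\paragraph{Center $\cb=0$.}
Now \eqref{eq:key} gives $m\|U\|^2\le(8Dk+2h)\max_{j\in\Gc}\|V_j\|^2$. Raise this to
the power $r/2$, bound the maximum by the sum, take expectations, and apply
Assumption~\ref{as:mom}. \qed

\subsection{Proof of Proposition~\ref{prop:sa}}\label{app:sa}

We use the following form of the lemma of \citet{RS}. Its standard proof is included
for completeness.

\begin{lemma}\label{lm:rs}
Let $Z_t,b_t,c_t\ge0$ be adapted and integrable, and let $a_t\ge0$ be summable
numbers. If $\E_t[Z_{t+1}]\le(1+a_t)Z_t+b_t-c_t$, then almost surely on
$\{\sum_tb_t<\infty\}$, the sequence $Z_t$ has a finite limit and
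$\sum_tc_t<\infty$.
\end{lemma}
\begin{proof}
Dividing by the convergent products $\prod_{s\le t}(1+a_s)$ reduces to $a_t=0$. Then
$Z_t+\sum_{s<t}(c_s-b_s)$ is a supermartingale. Stopped at the first $t$ with
$\sum_{s\le t}b_s>N$, it is at least $-N$, so it has a finite limit almost surely. If
$\sum_tb_t<\infty$, it is never stopped for some integer $N$. Then
$Z_t+\sum_{s<t}c_s$ converges. Both terms are nonnegative and the second is monotone,
so both converge.
\end{proof}

Call $H:\R^d\to[0,\infty)$ a \emph{test function} if its gradient is Lipschitz, and
write $\delta_t=\eta_t\nabla H(\w_t)^\top\ub_t$. Taylor's formula and (i) give a
constant $C_H$ such that
\begin{equation}\label{eq:descent}
\E_t[H(\w_{t+1})]\le H(\w_t)-\delta_t+C_H\eta_t^2(1+\|\w_t\|^2).
\end{equation}
All terms are integrable, because (i) gives $\E\|\w_t\|^2<\infty$ by induction. We
use only countably many test functions, so one null set covers all exceptions below.

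\paragraph{The squared distance.}
Take $H(\w)=(\|\w\|-\sqrt R)_+^2$. Its gradient is $2(\w-P\w)$, where $P$ is the
projection onto the ball $\|\w\|^2\le R$. This gradient is Lipschitz, vanishes in the
ball, and is a positive multiple of $\w$ outside. So $\delta_t\ge0$ by (ii). Since
$\|\w\|^2\le2R+2H(\w)$, Lemma~\ref{lm:rs} applies to \eqref{eq:descent} with $a_t$ and
$b_t$ constant multiples of $\eta_t^2$. Thus $H(\w_t)$ converges, and $(\w_t)$ is
bounded, almost surely.

The last term of \eqref{eq:descent} is therefore almost surely summable for
\emph{every} test function. Apply Lemma~\ref{lm:rs} with $a_t=0$, with
$c_t=(\delta_t)_+$, and with $b_t$ equal to that term plus $(\delta_t)_-$. Almost
surely,
\begin{equation}\label{eq:principle}
\sum_t(\delta_t)_-<\infty\quad\Longrightarrow\quad
H(\w_t)\text{ converges and }\sum_t|\delta_t|<\infty .
\end{equation}
It remains to consider a trajectory on which $\psi(\w_t)\ge0$ for all large $t$.

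\paragraph{The loss.}
For each integer $N\ge1$, take $H=\chi_NF$, where $\chi_N\ge0$ is smooth, compactly
supported, and equal to $1$ on $\|\w\|\le N$. For $N>\sup_t\|\w_t\|$, condition (iii)
reads $\delta_t\ge\eta_t\psi(\w_t)-\eta_t\epsilon_t$. Hence \eqref{eq:principle}
applies and yields
\begin{equation}\label{eq:sum}
\sum_t\eta_t\psi(\w_t)<\infty .
\end{equation}

\paragraph{A bump.}
Let $\Qc$ be a closed ball, with rational center $\cb$ and rational radius
$\varrho>0$, on which $\psi>0$. Since $\min_{\Qc}\psi>0$, \eqref{eq:sum} gives
$\sum_{t:\,\w_t\in\Qc}\eta_t<\infty$. Take $H(\w)=(\varrho^2-\|\w-\cb\|^2)_+^3$. Then
$\delta_t=0$ when $\w_t\notin\Qc$, and by (i), $|\delta_t|$ is at most a constant
times $\eta_t$ when $\w_t\in\Qc$. So $H(\w_t)$ converges by \eqref{eq:principle}. Its
limit is $0$, because $\sum_t\eta_t=\infty$ forces $\w_t\notin\Qc$ infinitely often.
Consequently no cluster point lies in the interior of $\Qc$, where $H>0$.

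These interiors cover $\{\psi>0\}$, so $\psi\le0$ at every cluster point. As
$\psi(\w_t)\ge0$ for large $t$, equality holds. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We check the conditions of Proposition~\ref{prop:sa}. Theorem~\ref{thm:error} gives
$\E_t\|U_t\|^2\le2\Gamma+2\|\nabla F(\w_t)\|^2$, which implies (i). It also gives
$\|\ub_t-\nabla F(\w_t)\|^2\le\Gamma$, that is,
\begin{equation}\label{eq:polar}
2\nabla F(\w_t)^\top\ub_t\ge\|\ub_t\|^2+\|\nabla F(\w_t)\|^2-\Gamma .
\end{equation}
Condition (ii) follows as in \citet{MixTailor}. If $\|\w_t\|^2\ge R$, the right side
of \eqref{eq:polar} is at least $\beta$, since $\Gamma\le\widetilde C$. So
$\nabla F(\w_t)$ makes an angle at most $\alpha$ with $\ub_t$ and at most $\theta$
with $\w_t$. The angle between $\ub_t$ and $\w_t$ is then at most
$\alpha+\theta<\pi/2$.

For (a), \eqref{eq:polar} gives (iii) with $\psi=(\|\nabla F\|^2-\Gamma)/2$ and
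$\epsilon_t=0$. Either alternative of Proposition~\ref{prop:sa} implies
$\liminf_t\psi(\w_t)\le0$. For (b), $\psi\ge0$ excludes the first alternative. So
$\nabla F$ vanishes at every cluster point of the bounded sequence $(\w_t)$, and
$\nabla F(\w_t)\to0$ by continuity. \qed

\subsection{Proof of Proposition~\ref{prop:mt3}}\label{app:mt3}

The function $F$ is smooth and positive, with $|F'|<1$ and $0<F''\le1$. Write
$u(w)=\E[U(w)]$. In both instances the honest gradients will be uniformly bounded, and
\begin{equation}\label{eq:check}
|u(w)-F'(w)|\le0.02\ \text{ for all }w,\qquad \widetilde C\le0.3 .
\end{equation}
This suffices for the hypotheses. Boundedness gives \eqref{eq:extra}.
Assumption~\ref{as:mom} holds with $K_{r,i}=h$, since $G$ comes from a uniformly chosen
honest worker. For Assumption~\ref{as:horizon}, take $R=1$, $\beta=1/2$, and
$\theta=0$. On $|w|\ge1$ we have $wF'(w)>0$, $0.7\le|F'|\le1$, and
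$0.68\le|u|\le1.02$. Thus
\[
\inf u^2+\inf(F')^2-\widetilde C\ge0.68^2+0.7^2-0.3>\beta,\qquad
\cos\alpha=\frac{1}{4|u||F'|}\in[0.2,0.6],
\]
and in particular $\sup\alpha<\pi/2$.

\paragraph{Instance (a).}
Let $V_i=F'(w)+\xi_i$, the gradient of $F(w)+\xi_iw$. The $\xi_i$ are independent,
and equal $0.09$ with probability $2/3$ and $-0.18$ with probability $1/3$. Then
$\E[\xi_i]=0$, $\sigma^2=0.0162$, $\Delta=0$, $\Lambda=1$, and
$\widetilde C=10\sigma^2=0.162$. Here $k=1$, so Krum returns the majority value among
the three messages. The majority noise is $0.09$ with probability $20/27$. Therefore
\[
u(w)=F'(w)+\tfrac{20}{27}(0.09)-\tfrac{7}{27}(0.18)=F'(w)+0.02,
\]
and \eqref{eq:check} holds. Now $u$ is the derivative of the nonnegative function
$F(w)+0.02w$. Apply Proposition~\ref{prop:sa} to that function, with $R=1$,
$\psi=u^2$, and $\epsilon_t=0$. It gives $u(w_t)\to0$, that is, $F'(w_t)\to-0.02$,
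almost surely.

\paragraph{Instance (b).}
Let $a=0.02$. The four honest workers send $F'(w)\pm a$ and $F'(w)\pm3a$. Then
$\sigma=0$, $\Delta^2=5a^2$, $\Lambda=3$, and $\widetilde C=126\Delta^2=0.252$. Here
$k=2$, so each honest worker has an honest neighbor and a score of at least $4a^2$. A
Byzantine message $F'(w)+x$ with $|x|<a$ has a score of at most
$(x-a)^2+(x+a)^2<4a^2$, and is selected.

Let $w^*>0$ solve $F'(w^*)=0.01$. The attacker takes $x=-0.01$ if $w>w^*$, and $x=0$
otherwise. Then \eqref{eq:check} holds, and $u(w)F'(w)>0$ for all $w\ne0$. Take
$w_0>w^*$ and $\eta_t=1/(t+2)$. Since $F''\le1$, induction gives
\[
w_{t+1}-w^*=w_t-w^*-\eta_t\big(F'(w_t)-F'(w^*)\big)\ge(1-\eta_t)(w_t-w^*)>0 .
\]
Hence $F'(w_t)>0.01$ for all $t$. \qed

\subsection{Proof of Proposition~\ref{prop:mt1}}\label{app:mt1}

Take the loss $(w-z)^2/2$ with $z$ uniform on $\{-1,1\}$, at $w=0$. The honest
gradients are independent uniform signs, $F'(0)=0$, and $\sigma=1$. Let $h=10000$ and
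$f=5200$, so that $k=9998$, $m=4798$, and
\[
2\sigma^2(1+\Lambda)=4k/m<8.34 .
\]
Every Byzantine worker sends $3$. Let $S$ count the honest messages equal to $1$.
The inequality $\Pr(|S-h/2|\ge y)\le2e^{-2y^2/h}$ of \citet{Hoeffding}, with $y=200$,
shows that each sign occurs between $4801$ and $5199$ times with probability at least
$1-2e^{-8}>0.999$.

On this event, a Byzantine worker has $5199$ neighbors at distance $0$ and $4799$ at
distance $2$. An honest worker has at most $5198$ neighbors at distance $0$, and so at
least $4800$ at distance $2$ or more. Hence $U=3$. Since $U\ge-1$ always, we get
$\E[U]\ge2.996$ and $|\E[U]-F'(0)|^2>8.97$. \qed

\end{document}
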